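# Doubly Stochastic Mean-Shift with an Adaptive Bandwidth: a Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly Stochastic Mean-Shift (DSMS) moves one random point per step and changes the bandwidth by a relative amount of at most $\nu_k\to0$. Its existing analysis requires the bandwidth to be drawn by a martingale scheme, independently of the selected points. We determine what survives when the bandwidth may depend on the data and on the selected point. A stable partition still forms almost surely, however slowly $\nu_k$ decays. Convergence of the points, however, has a sharp threshold. For the kernels $(1-\|\mathbf u\|^2)_+^\alpha$ with $\alpha\ge2$, regularly decaying $\nu_k$ and dimension at least two, it is guaranteed if and only if $\sum_k\nu_k^{\alpha-1}<\infty$. When the series diverges, a tenth of the $n$ points can wander forever over distances of order $\sqrt n$ bandwidths while the bandwidth itself converges. Every nonempty compact connected planar set occurs as a limit set. On the line the points always converge.

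## 1. Introduction

Mean-shift methods cluster a sample by repeatedly replacing points with local weighted averages [1]. In the blurring version [2] the averages are computed from the moving points themselves, and convergence for a fixed bandwidth is well understood [3]. Lapidot, Sepulcre and Trigano [4] introduced the Stochastic Mean-Shift (SMS), which updates one random point at a time.

The same authors then proposed DSMS [5], in which the bandwidth also changes, by a random relative amount of at most $\nu_k$ at step $k$. They proved that a stable partition forms almost surely. Their proof uses a submartingale property and works for any $\nu_k\to0$. They recommend slow decay and leave data-dependent choices of the bandwidth for future work. A natural such choice adapts the bandwidth to the point being moved, as nearest-neighbor mean-shift does [6]. In adaptive Monte Carlo methods, letting the adaptation vanish is a standard safeguard [7], and one may ask whether it suffices here.

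The closest results concern the Hegselmann–Krause model [8], which is blurring mean-shift with flat weights. A theorem of Touri and Langbort [9] gives convergence of the points whenever the bandwidth is chosen independently of the selected point. In the other direction, Etesami and Touri [10] recently found a periodic orbit for agents with different radii, and further non-convergent examples followed [11, 12]. Those examples use fixed, distinct radii and discontinuous weights, and their points keep making jumps of a size bounded away from zero. They do not address radii that tend to a common value.

This paper locates the boundary between the two behaviors. The clustering theorem of [5] turns out to need only $\nu_k\to0$. Our main result is an example showing that it cannot be strengthened to convergence of the points unless $\sum_k\nu_k^{\alpha-1}<\infty$, a condition which is also sufficient. In the example the sample forms a flexible linkage whose bars are about one bandwidth long. Vanishing changes of the bandwidth then drive the linkage along a prescribed path.

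Section 2 describes the algorithm, Section 3 states the results, and Section 4 presents the construction. All proofs are in the appendices.

## 2. Doubly stochastic mean-shift with an adaptive bandwidth

Table 1 lists the main notations.

**Table 1.** Main notations.

| Notation | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathcal X=[\mathbf x_i]_{i\in[n]}$ | a state of $n$ points in $\mathbb R^d$, with norm $\max_i\Vert\mathbf x_i\Vert$ |
| $i_k$, $h_{k+1}$ | the index and the bandwidth used at step $k\ge0$ |
| $[h_{min},h_{max}]$ | the range of bandwidths, with $h_{min}>0$ |
| $\mathcal F_k$ | the history before step $k$ |
| $\kappa$, $g=-\kappa'$ | the profile and its weight function |
| $\beta=\alpha-1$ | the exponent of $g$ when $\kappa(t)=(1-t)_+^\alpha$ |

**Definition 1.** A *profile* is a convex $C^1$ function $\kappa:[0,\infty)\to\mathbb R_+$ with $\kappa(0)=1$, $\kappa'<0$ on $[0,1)$ and $\kappa=0$ on $[1,\infty)$.

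The biweight, triweight and quadweight kernels considered in [5] have the profiles $(1-t)_+^\alpha$ with $\alpha=2,3,4$.

### 2.1. Mean-shift updates and random averaging

Updating point $i$ with bandwidth $h$ replaces $\mathbf x_i$ by

$$\mathcal S_h(\mathbf x_i;\mathcal X)=\frac{\sum_{j\in[n]}g(\|\mathbf x_i-\mathbf x_j\|^2/h^2)\,\mathbf x_j}{\sum_{j\in[n]}g(\|\mathbf x_i-\mathbf x_j\|^2/h^2)}\tag{1}$$

and leaves the other points in place. The displacement of the point is its *shift*. Two points are *neighbors* if their distance is less than $h$. We use the cost function

$$L_h(\mathcal X)=\sum_{i<j}\kappa\big(\|\mathbf x_i-\mathbf x_j\|^2/h^2\big).$$

If an update with bandwidth $h$ takes $\mathcal X$ to $\mathcal X'$, then by [4] and [5, Proposition 1],

$$L_h(\mathcal X')-L_h(\mathcal X)\ge\frac{2g(0)}{h^2}\|\mathcal X'-\mathcal X\|^2.\tag{2}$$

An update multiplies the state by a stochastic matrix, so the following result of Touri and Langbort is relevant.

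**Theorem 1** ([9, Theorem 1]). *Let $W(k)$ be random $n\times n$ stochastic matrices adapted to $(\mathcal F_k)$, with diagonal entries bounded below by a positive constant. Suppose that for some $c>0$, all $k$ and all $S\subset[n]$,*

$$\mathbb E\Big[\sum_{i\notin S,\,j\in S}W_{ij}(k+1)\,\Big|\,\mathcal F_k\Big]\ge c\,\mathbb E\Big[\sum_{i\in S,\,j\notin S}W_{ij}(k+1)\,\Big|\,\mathcal F_k\Big].$$

*Then, for $\mathcal F_0$-measurable $x(0)$, the sequence $x(k+1)=W(k+1)x(k)$ converges a.s.*

### 2.2. Admissible bandwidth rules

**Definition 2.** Fix a positive sequence $(\nu_k)$, an initial state $\mathcal X^{(0)}$ and $h_0\in[h_{min},h_{max}]$. Step $k$ of DSMS with an *admissible rule* is as follows.

1. Draw $i_k$ uniformly from $[n]$, independently of $\mathcal F_k$.
2. Choose $h_{k+1}\in[h_{min},h_{max}]$ with
$$\big|h_k^2/h_{k+1}^2-1\big|\le\nu_k.\tag{3}$$
The choice may be randomized, and may depend on $\mathcal F_k$ and on $i_k$.
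3. Update point $i_k$ with bandwidth $h_{k+1}$ to obtain $\mathcal X^{(k+1)}$.

The rule of [5] is admissible. It draws $h_k^2/h_{k+1}^2$ uniformly from an interval centered at $1$, independently of $i_k$.

**Remark 1.** Suppose that $h_{k+1}$ is independent of $i_k$ given $\mathcal F_k$. The weights in (1) are symmetric and the denominators lie in $[g(0),ng(0)]$, so Theorem 1 applies with $c=1/n$. The states of SMS and of the original DSMS therefore converge a.s. This was left open for SMS in [4], but it follows directly from [9]. Our subject is rules that look at $i_k$.

## 3. Theoretical results

### 3.1. Clustering without the submartingale property

In this subsection $\kappa$ is any profile. The process $z_k=(h_k,\mathcal X^{(k)})$ stays in the compact set

$$\Omega=[h_{min},h_{max}]\times\mathrm{Conv}(\mathcal X^{(0)})^n.$$

Under a general admissible rule, $L_{h_k}(\mathcal X^{(k)})$ need not be a submartingale. We work instead with the best value that can still be reached. Let $V(h,\mathcal X)$ be the supremum of $L_h$ over the states obtained from $\mathcal X$ by finitely many updates with bandwidth $h$, in any order.

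**Lemma 1.** *There is $\epsilon_0>0$ with the following property. If $(h,\mathcal X)\in\Omega$ and $L_h(\mathcal X)>V(h,\mathcal X)-\epsilon_0$, then no distance between two points of $\mathcal X$ lies in $[h_{min}/8,\,h)$.*

**Lemma 2.** *Suppose $\nu_k\to0$, and let $L^*=\limsup_kL_{h_k}(\mathcal X^{(k)})$. Under any admissible rule, a.s. every accumulation point $z$ of $(z_k)$ satisfies $V(z)\le L^*$.*

These lemmas extend [5, Theorem 2] to all admissible rules.

**Theorem 2.** *Suppose $\nu_k\to0$. For every initial state and every admissible rule, there is a.s. a partition $J_1,\dots,J_M$ of $[n]$ such that:*

1. *$\|\mathbf x_i^{(k)}-\mathbf x_j^{(k)}\|\to0$ when $i$ and $j$ are in the same class;*
2. *$\liminf_k\big(\|\mathbf x_i^{(k)}-\mathbf x_j^{(k)}\|-h_{k+1}\big)\ge0$ when they are in different classes;*
3. *$\|\mathcal X^{(k+1)}-\mathcal X^{(k)}\|\to0$.*

A small constant bound on the adaptation would not be enough.

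**Proposition 1.** *Suppose $\inf_k\nu_k>0$ and $h_0<h_{max}$. There are a sample on the line and an admissible rule under which two points stay at distance $h_{min}/2$ forever.*

### 3.2. The convergence threshold

Theorem 2 fixes the labels but says nothing about the locations of the clusters. Two conditions ensure that the locations settle too.

**Theorem 3.** *Consider any initial state and any admissible rule.*

1. *If $\kappa(t)=(1-t)_+^\alpha$ with $\alpha>1$, then $\mathcal X^{(k)}$ converges a.s. on the event $\sum_k|h_{k+1}-h_k|^{\alpha-1}<\infty$. In particular, it converges a.s. if $\sum_k\nu_k^{\alpha-1}<\infty$.*
2. *If $d=1$ and $\nu_k\to0$, then $\mathcal X^{(k)}$ converges a.s. for every profile.*

We call $(\nu_k)$ *regular* if it is non-increasing, tends to $0$, and satisfies

$$\nu_k-\nu_{k+1}=o(\nu_k^{\alpha-1}).\tag{4}$$

The *limit set* of a point is the set of accumulation points of its trajectory. When $\nu_k\to0$, the trajectory is bounded and its steps tend to zero by Theorem 2. Its limit set is therefore compact and connected. Our main result shows that in the plane there is no other restriction once the series diverges.

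**Theorem 4.** *Let $d=2$ and $\kappa(t)=(1-t)_+^\alpha$ with $\alpha\ge2$. There are constants $c>0$ and $n_0$, depending only on $\alpha$, with the following property. Suppose that $(\nu_k)$ is regular and*

$$\sum_k\nu_k^{\alpha-1}=\infty.$$

*Let $h_0\in[h_{min},h_{max})$, $n\ge n_0$ and $\epsilon>0$. Let $\Gamma\subset\mathbb R^2$ be a nonempty compact connected set of diameter at most $c\sqrt n\,h_0$. Then there are an admissible rule and a nonempty open set of $n$-point samples such that, from each of these samples:*

1. *$h_k\to h_0$;*
2. *with probability at least $1-\epsilon$, at least $n/10$ of the points have a translate of $\Gamma$ as their limit set.*

The distance traveled depends neither on the size of $\nu_k$ nor on the width of the bandwidth range. Since a planar sample embedded in $\mathbb R^d$ stays in its plane, Theorems 3 and 4 give an exact criterion.

**Corollary 1.** *Let $\kappa(t)=(1-t)_+^\alpha$ with $\alpha\ge2$, let $d\ge2$ and $h_0<h_{max}$, and let $(\nu_k)$ be regular. The state converges a.s. for every sample and every admissible rule if and only if $\sum_k\nu_k^{\alpha-1}<\infty$.*

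### 3.3. Consequences for convergence diagnosis

For $\nu_k=(k+1)^{-\gamma}$ with $\gamma>0$, condition (4) holds whenever the series diverges. In dimension at least two, convergence is therefore guaranteed exactly when $\gamma>1$ for the biweight kernel, $\gamma>1/2$ for the triweight and $\gamma>1/3$ for the quadweight.

The sequence $1/\log_{10}(10+\log_{10}k)$ used in the experiments of [5] is regular and lies on the divergent side for every $\alpha\ge2$. With this sequence, every admissible rule produces stable labels. However, small shifts and a settled bandwidth do not certify that the cluster locations have settled.

## 4. Construction of the wandering samples

We rescale so that $h_0=1$, and write $\beta=\alpha-1\ge1$. All distances in the sample will exceed $1$, so an update with bandwidth $1$ moves nothing. The rule can thus wait until a desired point is selected, and only then raise the bandwidth slightly. As in [10–12], some points serve as anchors and never move.

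### 4.1. A framework of twisted triangles

Let $\mathbf e(\phi)=(\cos\phi,\sin\phi)$ and $(\psi_1,\psi_2,\psi_3)=(15^\circ,15^\circ,-15^\circ)$. For $j\in\{1,2,3\}$, read modulo $3$, put

$$\mathbf p_j=\tfrac1{\sqrt3}\,\mathbf e(120^\circ j),\qquad \mathbf u_j=\mathbf e(120^\circ j+\psi_j),\qquad \mathbf z_j=2\mathbf p_j+\mathbf u_j.$$

Each $m\in\mathbb Z^3$ with $\sum_jm_j\in\{0,1\}$ defines a unit equilateral triangle with center $\mathbf z(m)=\sum_jm_j\mathbf z_j$.

- If the sum is $0$, the triangle is *black* and its vertex $j$ is $\mathbf z(m)+\mathbf p_j$.
- If the sum is $1$, the triangle is *white* and its vertex $j$ is $\mathbf z(m)-\mathbf p_j$.

A *link* joins vertex $j$ of a black triangle to vertex $j$ of the white triangle obtained by adding $1$ to $m_j$. Its vector is $\mathbf u_j$. The sides and links are called *bars*. Combinatorially, they form the truncated hexagonal tiling.

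**Lemma 3.** *All bars have length $1$. Two vertices not joined by a bar are at distance greater than $1.1$.*

The three bar vectors leaving vertex $j$ of a black triangle are $\mathbf u_j$ and $\mathbf p_{j\pm1}-\mathbf p_j=\mathbf e(120^\circ j\pm150^\circ)$. Up to a factor, their only linear relation is

$$\sin60^\circ\,\mathbf u_j+\sin(30^\circ-\psi_j)(\mathbf p_{j+1}-\mathbf p_j)+\sin(30^\circ+\psi_j)(\mathbf p_{j-1}-\mathbf p_j)=\mathbf 0.\tag{5}$$

At a white vertex all three vectors change sign.

### 4.2. Moving one point in any direction

We give each bar $e$ the squared length $1+\eta\sigma_e$, where $\eta$ is small. With squared bandwidth $1+\eta H$, its weight is proportional to $(H-\sigma_e)_+^\beta$. The offsets $\sigma_e$ are chosen so that, at each vertex, one value of $H$ nearly reproduces the coefficients of (5).

Put $t_\phi=(\sin\phi^\circ)^{1/\beta}$ and $\Delta=t_{45}-t_{15}$. For $t_*\in(t_{45},t_{60})$, Table 2 gives the offsets, which are the same in every triangle.

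**Table 2.** Parameters of the construction.

| $j$ | $\lambda_j$ | $H_j$ | $\sigma$ of side $\{j,j+1\}$ | $\sigma$ of link $j$ |
|---|---|---|---|---|
| 1 | 1 | $3+t_{45}$ | $3+\Delta$ | $H_1-t_*$ |
| 2 | 1 | $3+\Delta+t_{45}$ | $3+2\Delta$ | $H_2-t_*$ |
| 3 | 2 | $3+2t_{45}$ | $3$ | $H_3-2t_*$ |

All offsets exceed $1$, and $H_j<5$. At vertex $j$, the difference $H_j-\sigma_e$ equals $\lambda_jt_*$ on the link and $\lambda_j\sin(30^\circ\mp\psi_j)^{1/\beta}$ on the side leading to $j\pm1$. Let $\mathbf r_e^0$ be the bar vectors leaving the vertex, and let $\mathbf u$ be the one along the link. Then (5) gives

$$\sum_e(H_j-\sigma_e)^\beta\,\mathbf r_e^0=-\theta_j\mathbf u,\qquad\theta_j=\lambda_j^\beta\big(t_{60}^\beta-t_*^\beta\big)>0.\tag{6}$$

We fix $t_*$ close enough to $t_{60}$ that

$$\theta_j^{1/\beta}+4\theta_j<t_*-t_{45}\qquad(j=1,2,3).\tag{7}$$

By (6), an update with parameter $H_j$ moves the point slightly away from its link neighbor. A second update with a smaller bandwidth sees only that neighbor and brings the point back. A similar out-and-back move produces the cycles of [12]. Here we perturb the two bandwidths to reach any nearby target.

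**Lemma 4.** *There is $c_1\in(0,0.01)$, depending only on $\alpha$, with the following property. Let $0<\eta\le c_1$, and let $\mathbf r_e^0$ be the three bar vectors at some vertex of the framework. Suppose that a state contains a point $\mathbf x$ and three points $\mathbf x+\mathbf r_e$ with*

$$\|\mathbf r_e-\mathbf r_e^0\|\le c_1,\qquad\big|\|\mathbf r_e\|^2-1-\eta\sigma_e\big|\le c_1\eta,$$

*and that all other points are at distance at least $1.05$ from $\mathbf x$.*

*Then, for every $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le c_1$, two updates with suitable squared bandwidths in $(1,1+5\eta)$ move $\mathbf x$ exactly to $\mathbf x+\eta^\beta\boldsymbol\zeta$. Between the two updates, the point is at distance greater than $1$ from all the others. The two bandwidths depend continuously on the data.*

### 4.3. Flexibility of the framework

Lemma 4 remains available as long as the bars keep their prescribed lengths, so we need large motions that preserve these lengths.

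For $R\ge1$, take the black triangles with $\|\mathbf z(m)\|\le R$ and all white triangles linked to them. Their vertices are the *mobile points*. The remaining endpoints of the links of these white triangles are the *anchors*. The sample consists of the mobile points and the anchors, so every mobile point has all three of its bars. Positions in the framework of Section 4.1 are called *reference positions*.

**Lemma 5.** *There are $c_2,C_0>0$, depending only on $\alpha$, with the following property. Fix the anchors anywhere within $c_2$ of their reference positions. For $0\le\eta\le c_2$ and $\|\mathbf v\|\le c_2R$, there is a state $\mathcal Y(\eta,\mathbf v)$ with these anchors such that:*

1. *each bar with a mobile endpoint has squared length $1+\eta\sigma_e$, and its vector is within $c_1/2$ of its reference value;*
2. *points not joined by a bar are at distance greater than $1.07$;*
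3. *each vertex of a black triangle with $\|\mathbf z(m)\|\le R/2$ is displaced from its reference position by $\mathbf v+O(\eta)$;*
4. *$\|\mathcal Y(\eta,\mathbf v)-\mathcal Y(\eta',\mathbf v')\|\le C_0(|\eta-\eta'|+\|\mathbf v-\mathbf v'\|)$, and $\mathcal Y$ is continuous in the anchors.*

The rule of Theorem 4 works in rounds, applying Lemma 4 once to each mobile point. With $\eta$ of order $\nu_k$, a round advances $\mathbf v$ by an amount of order $\nu_k^\beta$. This is the source of the series in the threshold.

**Remark 2.** Ten points suffice for non-convergence. Two linked triangles and their four anchors have $11$ bars and $12$ free coordinates. The computation in Appendix H, applied to each triangle, shows that the differentials of the squared bar lengths are independent. The implicit function theorem then gives a family $\mathcal Y(\eta,v)$, where $v$ is one coordinate of a mobile point. The proof of Theorem 4 applies with $v$ running back and forth in a small interval.

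## 5. Conclusion

When the bandwidth of DSMS may depend on the selected point, there are three regimes. Adaptation that does not vanish can prevent clustering. Vanishing adaptation always yields stable labels, but the clusters can wander if $\sum_k\nu_k^{\alpha-1}=\infty$ and $d\ge2$. Summability forces convergence.

The rule in Theorem 4 is adversarial and its clusters are single points. It limits what can be proved for adaptive rules in general, and does not show that a particular practical rule fails. The exact threshold for $1<\alpha<2$, and for sequences violating (4), is not determined here.

## Appendix A. Proof of Lemma 1

We first record a maximum principle. Let $C$ be a connected component of the neighbor graph and let $I\subset C$. Suppose that every point of $C\setminus I$ has zero shift.

If a linear form attains its maximum over $C$ at a point with zero shift, it also attains it at every neighbor of that point. By connectivity, the maximum is attained on $I$ or the form is constant on $C$. Hence $C$ lies in the convex hull of $I$ when $I\ne\emptyset$, and the points of $C$ coincide when $I=\emptyset$. In particular, if all shifts vanish, any two points coincide or are at distance at least $h$, as shown in [3].

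The subset of $\Omega$ where some distance lies in $[h_{min}/8,\,3h_{min}/4]$ is compact. The largest of the $n$ shifts is continuous and positive on it, so it is at least some $\gamma\in(0,h_{min}/4)$ there. Put $\epsilon_0=2g(0)\gamma^2/h_{max}^2$.

Let $(h,\mathcal X)$ satisfy the hypothesis, and put $N=V(h,\mathcal X)$. Let $\mathcal R$ be the closure of the set of states reachable from $\mathcal X$ with bandwidth $h$. It is compact and invariant under updates, and $N-\epsilon_0<L_h\le N$ on it. By (2), all shifts on $\mathcal R$ are smaller than $\gamma$. So in each state of $\mathcal R$, every distance is below $h_{min}/8$ or above $3h_{min}/4$.

Being at distance below $h_{min}/8$ is therefore an equivalence relation. A shift smaller than $\gamma$ cannot change it, so its classes are the same throughout $\mathcal R$. At a maximizer of $L_h$ on $\mathcal R$ all shifts vanish, by (2). Hence $N$ is the number of pairs of indices lying in a common class.

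It remains to show that points of different classes in $\mathcal X$ are at distance at least $h$. Suppose not. Let $\delta<h$ be the smallest distance between points of different classes over all states of $\mathcal R$. Say it is attained by indices $i,j$ at positions $\mathbf y_i,\mathbf y_j$.

Among the states of $\mathcal R$ with these two points at these positions, choose one, $\mathcal Y$, that maximizes $L_h$. By (2), every point other than $i$ and $j$ has zero shift in $\mathcal Y$. The component containing $i$ and $j$ therefore lies on the segment $[\mathbf y_i,\mathbf y_j]$, and each other component sits at a single location.

By the minimality of $\delta$, the whole class of $i$ is at $\mathbf y_i$ and the whole class of $j$ is at $\mathbf y_j$. No other class meets the segment. Thus every class sits at a single location, and

$$L_h(\mathcal Y)\ge N+\kappa(\delta^2/h^2)>N.$$

This contradicts the definition of $N$. ∎

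## Appendix B. Proof of Lemma 2

For a word $w\in[n]^\ell$ with $\ell\ge1$, let $\Phi_w(h,\mathcal X)$ be the value of $L_h$ after the points listed in $w$ have been updated in order with bandwidth $h$. Each $\Phi_w$ is continuous on $\Omega$, and $V=\sup_w\Phi_w$ by (2).

Fix $w$ and a rational $q$. If $\Phi_w(z_k)>q$ infinitely often, this happens infinitely often in one residue class of $k$ modulo $\ell$. Given $\mathcal F_k$, the next $\ell$ indices spell $w$ with probability $n^{-\ell}$. We apply the conditional Borel–Cantelli lemma [15, Section 12.15] to each residue class. It shows that, a.s. on this event, infinitely many $k$ satisfy both $\Phi_w(z_k)>q$ and $(i_k,\dots,i_{k+\ell-1})=w$.

By (3), $h_{k+j}-h_k\to0$ for $j\le\ell$. The updates and $L$ are uniformly continuous on $\Omega$, so along these $k$,

$$L_{h_{k+\ell}}(\mathcal X^{(k+\ell)})-\Phi_w(z_k)\to0.$$

Hence $L^*\ge q$.

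There are countably many pairs $(w,q)$, so a.s. $\limsup_k\Phi_w(z_k)\le L^*$ for all $w$. At an accumulation point $z$ this gives $\Phi_w(z)\le L^*$ for all $w$, that is, $V(z)\le L^*$. ∎

## Appendix C. Proof of Theorem 2

Fix a sample path on which the conclusion of Lemma 2 holds. Let $z^*=(h^*,\mathcal X^*)$ be an accumulation point with $L_{h^*}(\mathcal X^*)=L^*$. Since $V(z^*)\le L^*$, all shifts vanish at $z^*$, by (2). The groups of coinciding points of $\mathcal X^*$ define a partition $J_1,\dots,J_M$, and $L^*$ is the number of pairs lying in a common class.

For $0<s\le h_{min}/4$, let $\Omega_s\subset\Omega$ be the set where each class has diameter at most $s$ and points of different classes are at distance at least $h_{min}/2$. It is a closed neighborhood of $z^*$ in $\Omega$. Take $s$ small enough that $L^*\kappa(s^2/h_{min}^2)>L^*-\epsilon_0$.

By Lemma 2, every accumulation point $(h,\mathcal X)$ in $\Omega_s$ satisfies the hypothesis of Lemma 1. Its points of different classes are therefore at distance at least $h$. By compactness and (3), along the steps with $z_k\in\Omega_s$, all distances between different classes are at least $h_{k+1}-o(1)$. The corresponding weights tend to $0$, because $g$ is continuous and $g(1)=0$.

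At such a step, the updated point lands within $o(1)$ of a weighted average of its own class. Every member has weight at least $b=g(1/16)/(ng(0))$ in this average, so the average is within $(1-b)s$ of every member. For large $k$, the new position is thus within $s$ of every member, including the old position of the updated point. Distances between classes remain at least $h_{min}-s-o(1)\ge h_{min}/2$.

So $z_k\in\Omega_s$ implies $z_{k+1}\in\Omega_s$ for all large $k$. The process visits $\Omega_s$ infinitely often, hence eventually stays there. This proves claim 2. Claims 1 and 3 follow because $s$ is arbitrarily small. ∎

## Appendix D. Proof of Proposition 1

Let $\nu=\inf_k\nu_k$ and $s=h_{min}/4$. Place one point at each of $\pm s$, and $m$ points at each of $\pm(s+h_0)$. Choose $\bar h\in(h_0,h_{max}]$ with $\bar h^2\le(1+\nu)h_0^2$ and $\bar h\le h_0+2s$.

For $h\in[h_0,\bar h]$, the shift of the point at $s$ has the sign of

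$$m\,h_0\,g(h_0^2/h^2)-2s\,g(4s^2/h^2).$$

This is negative at $h_0$, and positive at $\bar h$ if $m$ is large. It therefore vanishes at some $h'\in(h_0,\bar h)$. By symmetry, so does the shift of the point at $-s$.

Use bandwidth $h'$ when one of these two points is selected, and $h_0$ otherwise. This rule satisfies (3), and no point ever moves. ∎

## Appendix E. Proof of Theorem 3

*Part 1.* We compare the process with one covered by Theorem 1. The use of summable perturbations of stochastic matrices is standard; see [13]. At step $k$, put

$$a_{ij}=\Big(1-\frac{\|\mathbf x_i^{(k)}-\mathbf x_j^{(k)}\|^2}{h_k^2}\Big)_+,$$

and define $a'_{ij}$ in the same way with $h_{k+1}$. Then $|a_{ij}-a'_{ij}|\le\delta_k:=2|h_{k+1}-h_k|/h_{min}$.

Let $\tilde a_{ij}$ be the point of $[a_{ij}/2,\,2a_{ij}]$ nearest to $a'_{ij}$. If $\tilde a_{ij}\ne a'_{ij}$, both numbers are at most $2|a_{ij}-a'_{ij}|$. In all cases, therefore,

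$$|\tilde a_{ij}^\beta-(a'_{ij})^\beta|\le(2\delta_k)^\beta.$$

The true update matrix $W(k+1)$ is the identity, except that row $i_k$ is proportional to $((a'_{i_kj})^\beta)_j$. Define $\widetilde W(k+1)$ in the same way from $\tilde a$. Both normalizing sums lie in $[1,n]$, so the two rows differ by at most $2n(2\delta_k)^\beta$ in $\ell_1$ norm.

The diagonal entries of $\widetilde W$ are at least $1/n$. For $i\ne j$,

$$\frac{(a_{ij}/2)^\beta}{n^2}\le\mathbb E\big[\widetilde W_{ij}(k+1)\mid\mathcal F_k\big]\le\frac{(2a_{ij})^\beta}{n}.$$

Since $a_{ij}=a_{ji}$, Theorem 1 applies with $c=1/(4^\beta n)$. So a.s., for every $m$, the sequence $\widetilde W(k)\cdots\widetilde W(m+1)\mathcal X^{(m)}$ converges as $k\to\infty$.

Stochastic matrices do not increase the norm of a state. This sequence therefore stays within $2n\|\mathcal X^{(0)}\|\sum_{j\ge m}(2\delta_j)^\beta$ of $\mathcal X^{(k)}$. On the stated event this bound tends to $0$ as $m\to\infty$, so $(\mathcal X^{(k)})$ is a Cauchy sequence. Finally, (3) gives $|h_{k+1}-h_k|\le h_{max}\nu_k$.

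*Part 2.* The minimum of the sample is non-decreasing, so it converges. By Theorem 2, the clusters eventually keep a fixed order and their diameters tend to $0$. It suffices to treat $M\ge2$ and show that the $M-1$ gaps between consecutive clusters converge.

Let $\mu_k$ be the smallest gap. Theorem 2 gives $h_{k+1}\le\mu_k+o(1)$. Gaps of size at least $h_{k+1}$ split the sample into blocks that do not interact at step $k$. At that step, such gaps do not shrink and the blocks do not lengthen.

Suppose that $a=\liminf\mu_k<b=\limsup\mu_k$, and put $\delta=(b-a)/(2M+1)$. Take a large $k$ with $\mu_k<a+\delta$. The interval $(a+\delta,b)$ contains $M$ disjoint open intervals of length $2\delta$. One of them, $(q-\delta,q+\delta)$, contains no gap at time $k$. Call a gap *large* if it is at least $q+\delta$ at that time.

Some block delimited by large gaps, or by the ends of the sample, contains $p\ge1$ gaps. Each of these is at most $q-\delta$. For $k$ large the cluster diameters sum to less than $\delta$, so this block has length less than $pq$.

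As long as $\mu_j<q$, we have $h_{j+1}<q+\delta$. The large gaps then do not shrink and the block does not lengthen, which gives $\mu_{j+1}<q$. By induction $\mu_j<q<b$ for all $j\ge k$, a contradiction. So $\mu_k$ has a limit $\mu$.

Every gap has lower limit at least $\mu$. If its upper limit exceeds $\mu$, then at some time it exceeds all later bandwidths, and it is non-decreasing from then on. In both cases it converges. ∎

## Appendix F. Proof of Lemma 3

The bars have length $1$ by construction. A link makes angles of $135^\circ$ and $165^\circ$ with the adjacent sides. Projecting on the link shows that any other pair of vertices, one from each of two linked triangles, is at distance at least $1+\cos45^\circ$.

Now take two distinct triangles that are not linked. The difference $m$ of their labels satisfies $|\sum_jm_j|\le1$ and $\|m\|^2\ge2$. We have

$$\Big\|\sum_jm_j\,\mathbf e(120^\circ j)\Big\|^2=\tfrac12\Big(3\|m\|^2-\big(\textstyle\sum_jm_j\big)^2\Big)\ge\|m\|^2.$$

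The vector $\mathbf z_j$ equals $(2/\sqrt3+\cos15^\circ)\,\mathbf e(120^\circ j)$ plus a vector of length $\sin15^\circ$. Hence

$$\|\mathbf z(m)\|\ge\big(2/\sqrt3+\cos15^\circ-\sqrt3\sin15^\circ\big)\|m\|>1.6\sqrt2>2.26.$$

Each vertex is at distance $1/\sqrt3$ from its center, and $2.26-2/\sqrt3>1.1$. ∎

## Appendix G. Proof of Lemma 4

Put $s_e=(\|\mathbf r_e\|^2-1)/\eta$. When the point is at $\mathbf x+\eta^\beta\boldsymbol\xi$, its squared distance to $\mathbf x+\mathbf r_e$ is $1+\eta s_e(\boldsymbol\xi)$, where

$$s_e(\boldsymbol\xi)=s_e-2\eta^{\beta-1}\langle\mathbf r_e,\boldsymbol\xi\rangle+\eta^{2\beta-1}\|\boldsymbol\xi\|^2.$$

Suppose that its neighbors at squared bandwidth $1+\eta H$, apart from itself, correspond to a set $E$ of bars. By (1), the update sends $\boldsymbol\xi$ to

$$\Psi_E(\boldsymbol\xi,H)=\boldsymbol\xi+\frac{\sum_{e\in E}(H-s_e(\boldsymbol\xi))^\beta(\mathbf r_e-\eta^\beta\boldsymbol\xi)}{(1+\eta H)^\beta+\eta^\beta\sum_{e\in E}(H-s_e(\boldsymbol\xi))^\beta}.$$

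Let $\ell$ denote the link and $E_0$ the set of all three bars. Define

$$\Phi(H,H')=\Psi_{\{\ell\}}\big(\Psi_{E_0}(\mathbf 0,H),H'\big).$$

We regard $\eta$, $\mathbf r_e$ and $s_e$ as independent parameters. The formulas extend to $\eta=0$, with $\eta^{\beta-1}=1$ when $\beta=1$, and to negative $\eta$ by using $|\eta|$. Wherever the differences $H-s_e(\boldsymbol\xi)$ that occur are positive, $\Phi$ and its derivatives in $(H,H')$ are jointly continuous in all variables and parameters.

Take the base parameters $\eta=0$, $\mathbf r_e=\mathbf r_e^0$, $s_e=\sigma_e$, at a vertex of type $j$. By (6), $\Psi_{E_0}(\mathbf 0,H_j)=\boldsymbol\xi_0:=-\theta_j\mathbf u$. Put $H_j'=s_\ell(\boldsymbol\xi_0)+\theta_j^{1/\beta}$. Then $\Phi(H_j,H_j')=\mathbf 0$.

We check that these two updates have the intended neighbors. First, $H_j>\sigma_e$ for all three bars. Next, $|s_e(\boldsymbol\xi_0)-\sigma_e|\le2\theta_j$ and $s_\ell(\boldsymbol\xi_0)\ge\sigma_\ell$. So (7) gives, for each side $e$,

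$$0<s_\ell(\boldsymbol\xi_0)<H_j'\le H_j-\lambda_jt_*+2\theta_j+\theta_j^{1/\beta}<H_j-\lambda_jt_{45}-2\theta_j\le s_e(\boldsymbol\xi_0).\tag{8}$$

In particular $H_j,H_j'\in(0,5)$.

We now show that the Jacobian of $\Phi$ is invertible at the base point. Let $\mathbf n$ be a unit vector orthogonal to $\mathbf u$. At the base parameters,

$$\langle\Phi(H,H'),\mathbf n\rangle=\sum_{e\ne\ell}(H-\sigma_e)^\beta\langle\mathbf r_e^0,\mathbf n\rangle,$$

which does not depend on $H'$. At $H=H_j$ the two terms are $A$ and $-A$ for some $A\ne0$, by (6). The derivative in $H$ is therefore

$$\pm\frac{\beta A}{\lambda_j}\Big(\frac1{t_{15}}-\frac1{t_{45}}\Big)\ne0.$$

Moreover $\partial_{H'}\langle\Phi,\mathbf u\rangle=\beta\theta_j^{(\beta-1)/\beta}\ne0$. So the Jacobian is triangular and invertible.

The implicit function theorem with continuous parameters now gives a continuous solution of $\Phi(H,H')=\boldsymbol\zeta$, for all small $\boldsymbol\zeta$ and all parameters near the base ones. For $c_1$ small, the strict inequalities above persist. Both moves have size $O(\eta^\beta)$, so points initially at distance at least $1.05$ are never neighbors. Thus $\Phi$ describes the actual updates, and (8) shows that the intermediate distances exceed $1$. There are only six kinds of vertices, so one $c_1$ works for all. ∎

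## Appendix H. Proof of Lemma 5

Consider a white triangle and hold the outer ends $\mathbf q_1,\mathbf q_2,\mathbf q_3$ of its links fixed. The squared lengths of its three sides and three links define a map $\mathbb R^6\to\mathbb R^6$ of its vertices. We show that its derivative at the reference position is invertible, by the usual stress argument of rigidity theory (see [14] for background).

A linear relation among the six differentials assigns coefficients $w_e$ to the bars with $\sum_ew_e\mathbf r_e^0=\mathbf 0$ at each vertex. These coefficients must be proportional to those of (5). With $\rho=\sin15^\circ/\sin45^\circ$, vertices $1,2,3$ give respectively

$$w_{12}=\rho\,w_{31},\qquad w_{23}=\rho\,w_{12},\qquad w_{23}=\rho\,w_{31}.$$

Since $\rho^2\ne\rho$, the side coefficients vanish, and then so do the link coefficients.

By the implicit function theorem, the six squared lengths can be set to $1+\eta\sigma_e$, with vertices depending smoothly on $(\eta,\mathbf q_1,\mathbf q_2,\mathbf q_3)$. By translation invariance, we may write the vertices as $\mathbf q_1$ plus a smooth function of $(\eta,\mathbf q_2-\mathbf q_1,\mathbf q_3-\mathbf q_1)$. This solution is defined whenever $\eta$ is small and $(\mathbf q_1,\mathbf q_2,\mathbf q_3)$ is close to a translate of its reference value. The same function serves all white triangles.

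Choose points $\mathbf p_j(\eta)$, smooth in $\eta$ with $\mathbf p_j(0)=\mathbf p_j$, forming a triangle with squared sides $1+\eta\sigma_e$. Put

$$\mathbf f(\mathbf x)=\min\{1,\,(2-2\|\mathbf x\|/R)_+\}\,\mathbf v.$$

This map is $2c_2$-Lipschitz. It equals $\mathbf v$ for $\|\mathbf x\|\le R/2$ and vanishes for $\|\mathbf x\|\ge R$.

Place the mobile black vertices at $\mathbf z(m)+\mathbf p_j(\eta)+\mathbf f(\mathbf z(m))$. A black vertex or anchor with reference position $\mathbf x$ is then displaced by $\mathbf f(\mathbf x)+O(c_2)$. Here and below the implied constants do not depend on $R$.

The outer ends of each white triangle are therefore within $O(c_2)$ of a common translate of their reference positions. For $c_2$ small, we place the white vertices by the function found above. They too are displaced by $\mathbf f(\mathbf x)+O(c_2)$.

Consequently, the difference of two points with reference positions $\mathbf x,\mathbf x'$ changes by at most $2c_2\|\mathbf x-\mathbf x'\|+O(c_2)$. With Lemma 3, this gives claims 1 and 2 for $c_2$ small. Claim 3 holds by construction. Claim 4 follows from the formula for the black vertices and the smoothness of the function defining the white ones. ∎

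## Appendix I. Proof of Theorem 4

We may assume $h_0=1$ and $\mathbf 0\in\Gamma$.

*The sample.* The black centers form a lattice, and the white centers form a translate of it. So the sample of Section 4.3 has $(C+o(1))R^2$ points for some $C>0$. A fraction $1/8+o(1)$ of them is covered by claim 3 of Lemma 5.

Take the largest integer $R$ for which this sample has at most $n$ points. Put the remaining $o(n)$ points far from one another and from the rest, where they play no role. For suitable $c$ and $n_0$, at least $n/10$ points are covered by claim 3, and $\operatorname{diam}\Gamma+1\le c_2R$.

Place the anchors at distance less than $c_2$ from their reference positions, with mutual distances greater than $1$. These conditions are open. They can be met by pushing each anchor slightly away from the center of its triangle.

*The path.* For each integer $m\ge1$, the open $1/m$-neighborhood of $\Gamma$ is connected. It therefore contains a closed polygonal path through $\mathbf 0$, of length at least $1$, that passes within $1/m$ of every point of $\Gamma$. Concatenating these paths gives a unit-speed curve $\mathbf v(t)$, $t\ge0$, with limit set $\Gamma$ and $\|\mathbf v(t)\|\le c_2R$.

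*The targets.* Fix $c_3>0$ with $(2C_0+1)c_3\le c_1/10$. For an integer $K$ and $r\ge0$, put

$$D_r=K+3n^2(r+1),\qquad\eta_r=\frac{\nu_{D_r}}5,\qquad\tau_r=c_3\sum_{q<r}\eta_q^\beta,\qquad\mathcal Y_r=\mathcal Y(\eta_r,\mathbf v(\tau_r)).$$

Since $(\nu_k)$ is non-increasing and $\sum_k\nu_k^\beta=\infty$, we have $\tau_r\to\infty$. For $K$ large, $\eta_0\le\min\{c_1,c_2\}$ and $1+5\eta_0\le h_{max}^2$.

Summing (4) over $3n^2$ consecutive steps gives $\eta_r-\eta_{r+1}\le c_3\eta_r^\beta$ for all $r$, again for $K$ large. By Lemma 5,

$$\|\mathcal Y_{r+1}-\mathcal Y_r\|\le2C_0c_3\eta_r^\beta.\tag{9}$$

We start the mobile points at distance less than $c_3\eta_0^\beta$ from their positions in $\mathcal Y_0$. Since $\mathcal Y_0$ is continuous in the anchors, this defines a nonempty open set of samples.

*The rule.* Round $r$ treats the mobile points in a fixed order. For the current point, the rule uses the two bandwidths of Lemma 4, with $\eta=\eta_r$, at the next two steps that select this point. The target is its position in $\mathcal Y_{r+1}$. At all other steps the bandwidth is $1$. If some round $r$ is not finished within the first $D_r$ steps of the run, the rule gives up and uses bandwidth $1$ forever.

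We check by induction that Lemma 4 always applies. When the turn of a point begins in round $r$, every mobile point is at its position from the start of the round or at its position in $\mathcal Y_{r+1}$. By (9) and the choice of $c_3$, the state is within $c_1\eta_r^\beta/10$ of $\mathcal Y_r$. The required displacement obeys the same bound.

Since $\eta_r^\beta\le\eta_r$, the squared length of each bar with a mobile endpoint is within $c_1\eta_r/2$ of $1+\eta_r\sigma_e$. Its vector is within $c_1$ of the reference value. Points not joined by a bar are at distance greater than $1.05$. These are the hypotheses of Lemma 4.

All distances exceed $1$, both at these moments and between the two updates of a point. Hence the steps with bandwidth $1$ move nothing, which completes the induction.

*Admissibility.* A step $k$ of round $r$ has $k+1\le D_r$, so $5\eta_r\le\nu_{k+1}$. Thus $1\le h_k^2\le1+\nu_k$ for every $k$. It follows that $h_k\to1$ and

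$$1-\nu_k\le\frac1{1+\nu_{k+1}}\le\frac{h_k^2}{h_{k+1}^2}\le1+\nu_k,$$

which is (3).

*The deadlines.* A round consists of a fixed number, at most $2n$, of independent geometric waits of mean $n$. Let $T_r$ be the total number of steps needed for rounds $0,\dots,r$. The law of $(T_r)$ does not depend on $K$.

By the strong law of large numbers, $\sup_r\big(T_r-3n^2(r+1)\big)$ is a.s. finite. For $K$ large, the rule therefore never gives up, with probability at least $1-\epsilon$.

*The limit sets.* On this event, consider a point covered by claim 3 of Lemma 5, with reference position $\mathbf x$. Throughout round $r$ it is at $\mathbf x+\mathbf v(\tau_r)+O(\eta_r)$. Since $\tau_r\to\infty$ and $\tau_{r+1}-\tau_r\to0$, the sequence $\mathbf v(\tau_r)$ has the same limit set as the curve. The limit set of the point is therefore $\mathbf x+\Gamma$. ∎
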